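# OPERATIONAL TIME FROM GROUPED DURATIONS: MINIMAX RATES AND SMALL DIVISORS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how accurately the operational time model $p(x,y)=f_1(x)f_2(y\phi(x))$ can be estimated when onsets are recorded exactly but durations only in whole periods, each cohort being followed for $J$ periods. We assume that the development curve has decreasing elasticity and that $\phi$ is increasing and varies enough. Four periods then identify $\phi$, $f_1$ and, on an explicit set, $f_2$, while three do not. We determine the minimax $L_2$ exponents of all three functions for every $J\ge4$. They depend on the Diophantine properties of the logarithms of the primes up to $J$. With twice differentiable components and $J=4$, the exponent for $\phi$ is $3/(4+2\mu)\le 3/8$, where $\mu$ is the irrationality exponent of $\log 3/\log 2$. The one-dimensional rate $n^{-2/5}$ is therefore impossible with four periods. We show that it is attained when $J$ is sufficiently large.

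## 1. Introduction

An in-sample forecaster fits a structured density where data are available and evaluates the fitted structure where they are not. Lee, Mammen, Nielsen and Park (2017) proposed the structure
$$p(x,y)=f_1(x)f_2(y\phi(x))$$
for an onset time $X$ and a duration $Y$. Here $f_1$ describes the unobserved exposure, $f_2$ is a development pattern, and $\phi(x)$ is the speed at which cohort $x$ runs through the pattern. They expressed $\phi$ through the partial derivatives of $\log p$, and gave the rate $n^{-2/5}$ for twice differentiable components.

That approach needs a continuous duration. Recorded durations are usually whole days, months or years, and the authors added uniform noise to their daily data before fitting the model. We study what the grouped data themselves contain. We observe $X$ and $\lceil Y\rceil$ for the events with $Y\le J$, where $J$ is fixed. There is then no derivative in $y$ to estimate. On the other hand, cohorts with different speeds cut $f_2$ at different places, so that operational time might undo the grouping.

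We find that it does, at a cost determined by arithmetic. On the logarithmic scale a change of speed is a translation, and the cut points are $\log 1,\ldots,\log J$. A distortion of this scale with frequency $\omega$ is nearly invisible when
$$D_J(\omega)=\max_{1\le j\le J}|e^{\mathrm i\omega\log j}-1|$$
is small. Define
$$\lambda_J=\inf\Big\{\lambda>0:\ \inf_{\omega\ge1}\omega^\lambda D_J(\omega)>0\Big\}.\tag{1.1}$$
Suppose that $J\ge4$, that $\phi$ and $f_1$ have two derivatives, and that $f_2$ has $b-1\ge2$ derivatives. Under the shape and range conditions (A1)–(A4) below, we prove that the supremum of the exponents $\gamma$ for which the $L_2$ rate $n^{-\gamma}$ is uniformly attainable equals
$$\min\Big\{\frac25,\frac{b}{2b+2\lambda_J}\Big\}\quad\text{for }\phi\text{ and }f_1,\qquad \frac{b-1}{2b+\max\{1,2\lambda_J\}}\quad\text{for }f_2 .$$
A single estimator, which does not use $\lambda_J$, attains these exponents. We also show that $\lambda_4\ge1$ and that $\lambda_J\to0$. Thus both terms of the minimum are active for some $J$ when $b=3$. None of these results rests on a conjecture.

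The closest work on the model is that of Yin et al. (2026). They identify cohort speeds under a monotone elasticity condition, which we also use, from curves observed at all ages in a window. They also compute the variance cost of an unknown speed when the curve is known. Identification from grouped durations has been studied in econometrics with observed exposure; see Ridder (1990) and Brinch (2011). The removal of a periodic ambiguity by two incommensurable periods is a classical device. It appears in Fine and Wilf (1965), in the camera calibration problem of Grossberg and Nayar (2003), and recently in Tedesco (2026) and Zhao (2026). Our main concern is its statistical cost, which, as far as we know, has not been determined for operational time or for accelerated failure time models.

Diophantine approximation is known to govern rates in boxcar deconvolution; see Johnstone and Raimondo (2004) and, for several channels, Pensky and Sapatinas (2011). Our treatment of small divisors is indebted to that work. There the operator is linear and is diagonal in a known basis. Here the problem is nonlinear, the exposure is unknown, and the relevant basis $e^{\mathrm i\omega\log\phi(x)}$ depends on the function to be estimated. Moreover, the irrational numbers are not chosen by the experimenter. They are the same for every equally spaced recording grid that starts at duration zero.

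The paper is theoretical. All constants may depend on $J$, and we make no claim about the computational cost of the estimator. We use complete periods only. A partly observed last period, or a grid tied to the calendar, gives a different experiment.

## 2. The model

We take the recording period as the unit of duration. Let $(X,Y)$ have density $f_1(x)f_2(y\phi(x))$ on $[0,1]\times[0,J]$. We observe $n$ independent copies $(X_i,K_i)$ of $(X,\lceil Y\rceil)$. Put
$$F(z)=\int_0^zf_2(v)\,dv,\quad g(u)=\log F(e^u),\quad \psi=\log\phi,\quad \alpha=\log (f_1/\phi),\quad t_j=\log j .$$
The law of the data is equivalent to the $J$ functions
$$p_j(x)=\int_0^jp(x,y)\,dy=\exp\{\alpha(x)+g(\psi(x)+t_j)\},\qquad 1\le j\le J.\tag{2.1}$$
We fix the two free scale factors by
$$\int_0^1f_1(x)\,dx=1,\qquad \int_0^1\psi(x)\,dx=0.\tag{2.2}$$
Let $a_j=t_{j+1}-t_j$. For $J\ge4$, put $m=\lfloor J/2\rfloor$ and $a=a_{m-1}$. We make the following assumptions.

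**(A1)** The functions $f_1$ and $\phi$ are positive and continuous on $[0,1]$. The function $f_2$ is positive and continuous on $(0,\infty)$ and integrable near zero. The elasticity $zf_2(z)/F(z)$ is strictly decreasing, that is, $g$ is strictly concave.

**(A2)** $\max\psi-\min\psi\ge3a$.

Condition (A1) holds for the gamma, Weibull and lognormal patterns. Condition (A2) says that $\max\phi/\min\phi\ge\{m/(m-1)\}^3$. It asks for a factor of 8 when $J=4$, and for a change in speed of about 5.2% when $J=120$. Theorem 1 shows that some condition of this kind is needed.

We begin with an arithmetic fact:
$$\text{each of }t_1,\ldots,t_J\text{ is an integer combination of }a_m,\ldots,a_{J-1}.\tag{2.3}$$
Indeed, the differences $t_j-t_k$ with $m\le j,k\le J$ are such combinations, and they include $t_2=t_{2m}-t_m$. Every positive integer below $m$, including 1, can be doubled until it lies in $[m,J]$. This gives (2.3).

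Now consider two triples $\theta=(f_1,f_2,\phi)$ and $\theta^*=(f_1^*,f_2^*,\phi^*)$ that satisfy (A1) and (2.2), and let $\theta^*$ satisfy (A2). Write $U=[u_0,u_1]=\psi^*([0,1])$ and
$$r(u)=g(u+t_2)-g(u),\qquad \rho(u)=g(u+a)-g(u).$$
Define $r^*$ and $\rho^*$ likewise. These four functions are strictly decreasing. For a function $B$ on $U$, set
$$E_j(u)=g(u+B(u)+t_j)-g^*(u+t_j),\qquad A=E_m.\tag{2.4}$$

**LEMMA 1.** *Suppose that $E_j=A$ on $U$ for all $j\le J$. Then both $H=B$ and $H=A$ satisfy*
$$
\begin{aligned}
H(u+a)&=H(u),&&u\in[u_0,u_1-a],\\
H(u+a_j)&=H(u),&&u\in[u_0,u_0+a],\quad m\le j<J.
\end{aligned}\tag{2.5}
$$

PROOF. For $j\le m$ we have
$$r(u+B(u)+t_j)-r^*(u+t_j)=E_{2j}(u)-E_j(u)=0 .$$
Apply this at $(u+a,m-1)$ and at $(u,m)$ to get
$$r(u+B(u+a)+t_m)=r^*(u+t_m)=r(u+B(u)+t_m).$$
Cancelling $r$ gives the first line of (2.5) for $B$.

On any interval where $B(u+a_j)=B(u)$, we also have
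$$A(u+a_j)=E_j(u+a_j)=E_{j+1}(u)=A(u).\tag{2.6}$$
The case $j=m-1$ gives the first line of (2.5) for $A$. Consequently, for $u\in[u_0,u_1-a]$ and now for all $j\le J$,
$$\rho(u+B(u)+t_j)-\rho^*(u+t_j)=E_j(u+a)-E_j(u)=0 .$$
Let $u\in[u_0,u_0+a]$ and $m\le j<J$. Since $a_j<a$, condition (A2) allows us to apply the last display at $(u+a_j,j)$ and at $(u,j+1)$. We obtain
$$\rho(u+B(u+a_j)+t_{j+1})=\rho(u+B(u)+t_{j+1}).$$
Cancelling $\rho$ and using (2.6) completes the proof. ∎

Suppose that $\theta$ and $\theta^*$ generate the same data. By (2.1), $r(\psi+t_m)=r^*(\psi^*+t_m)$. Hence $\psi=\psi^*+B(\psi^*)$ with the continuous function
$$B(u)=r^{-1}(r^*(u+t_m))-t_m-u.\tag{2.7}$$
For this $B$, (2.1) gives $E_j(\psi^*)=\alpha^*-\alpha$ for all $j$, so Lemma 1 applies. The $a$-periodic extensions of $A$ and $B$ have the periods $a_m,\ldots,a_{J-1}$. By (2.3), they have the periods $\log2$ and $\log3$, and so they are constant. The constraints (2.2) force first $B=0$ and then $A=0$. Thus $g=g^*$ on each $U+t_j$.

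This proves the first part of the following theorem. The second part is proved in the Appendix.

**THEOREM 1.** *Consider the triples that satisfy (A1) and (2.2).*

*(i) Let $J\ge4$ and let the true triple satisfy (A2). Then $\phi$ and $f_1$ are identifiable, and $f_2$ is identifiable on*
$$Z=\bigcup_{j=1}^J\,[\,j\min\phi,\ j\max\phi\,].$$

*(ii) Let $J\ge2$, let the true $\phi$ be nonconstant, and let the true $g$ be twice continuously differentiable with $g''<0$. If $J\le3$, or if $\max\phi/\min\phi<\{J/(J-1)\}^2$, then $\phi$ is not identifiable.*

Under (A2), the set $Z$ contains $[(m-1)\min\phi,\,J\max\phi]$. The grouped data thus determine the density wherever $y\phi(x)$ lies in this interval. This includes points inside the recording periods and, for slower cohorts, points beyond the observation window.

## 3. Estimation of time transformation and component functions

From now on $J\ge4$. We fix an integer $b\ge3$ and constants $R\ge2$ and $M$, and add two assumptions.

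**(A3)** $|\psi|\le R$ and $\psi'\ge1/M$. The $C^2$ norms of $\psi$ and $\log f_1$ are at most $M$.

**(A4)** On $W=[-R,R+\log J]$, we have $g'\ge1/M$ and $g''\le-1/M$, and the $C^b$ norm of $g$ is at most $M$.

Let $\Theta$ be the class of triples that define a probability density and satisfy (2.2) and (A1)–(A4). The case $b=3$ corresponds to three twice differentiable components. We take $M$ so large that the reference triple
$$f_1^\circ=1,\qquad\psi^\circ(x)=3(x-1/2),\qquad f_2^\circ(z)\propto e^{-z}\tag{3.1}$$
satisfies all the inequalities strictly.

We write $\|\cdot\|$ for the $L_2$ norm on $[0,1]$, and $\|\cdot\|_V$ for the $L_2$ norm on a set $V$. In the statistical arguments, $\lesssim$ hides constants that depend only on $J,b,R,M$ and the number $\lambda$ below. The exponent $\lambda_J$ is finite by Theorem 5.

The construction rests on a deterministic inequality. For $\theta,\theta^*\in\Theta$ and $\Omega\ge1$, define
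$$\eta(\Omega)=\max_{j\le J}\ \sup_{|\omega|\le\Omega}\ \sup_{0\le x\le1}\Big|\int_0^x(p_j-p_j^*)(v)\,e^{-\mathrm i\omega\psi^*(v)}\,dv\Big|.$$

**PROPOSITION 1.** *Let $\lambda>\max\{\lambda_J,1/2\}$ and $\delta=\Omega^\lambda\eta(\Omega)+\Omega^{-b}$. Let $Z^*$ be the set $Z$ for $\theta^*$. Then*
$$\|\psi-\psi^*\|+\|\log f_1-\log f_1^*\|\lesssim\delta+\max_j\|p_j-p_j^*\|,\qquad \|f_2-f_2^*\|_{Z^*}\lesssim\delta^{1-1/b}.$$

A fit of the $p_j$ in $L_2$ only guarantees $\eta(\Omega)\lesssim n^{-2/5}$, which does not lead to the optimal rate. The integrals in $\eta(\Omega)$ could be estimated at nearly the rate $n^{-1/2}$ if $\psi^*$ were known. We therefore proceed in two steps. The first locates $\psi^*$ and determines up to which frequency the estimated phases can be trusted. The second matches the integrals up to that frequency.

Let $\hat p_j$ be the orthogonal projection estimator of $p_j$ on the functions that are linear on each of $\lceil n^{1/5}\rceil$ equal subintervals of $[0,1]$. For a sufficiently large constant $C_0$, depending only on $\Theta$, put
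$$\mathcal C_n=\Big\{\theta\in\Theta:\max_j\|p_j^\theta-\hat p_j\|<C_0n^{-2/5}\Big\},$$
where $p_j^\theta$ is given by (2.1). Choose any $\tilde\theta\in\mathcal C_n$ and set
$$\hat d=\sup_{\theta\in\mathcal C_n}\|\psi'-\tilde\psi'\|,\qquad\hat\Omega=\min\{n,1/\hat d\}.$$
Our estimator $\hat\theta=(\hat f_1,\hat f_2,\hat\phi)$ minimizes over $\mathcal C_n$, up to an error $1/n$, the criterion
$$T(\theta)=\max_{j\le J}\sup_{|\omega|\le\hat\Omega}\sup_{0\le x\le 1}\Big|\frac1n\sum_{i=1}^n1(X_i\le x,K_i\le j)e^{-\mathrm i\omega\tilde\psi(X_i)}-\int_0^xp_j^\theta(v) e^{-\mathrm i\omega\tilde\psi(v)}dv\Big|.$$
If $\mathcal C_n$ is empty, we return (3.1). All choices can be made in a countable subset of $\Theta$ that is dense in the $C^1$ norms of $(\log f_1,g|_W,\psi)$, which ensures measurability. Controlling the largest residual correlation is in the spirit of Candès and Tao (2007).

**THEOREM 2.** *Let $\lambda>\max\{\lambda_J,1/2\}$ and $\delta_n=(n^{-1}\log n)^{b/(2b+2\lambda)}$. With probability tending to one uniformly over $\Theta$,*
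$$\|\hat\phi-\phi\|+\|\hat f_1-f_1\|\lesssim n^{-2/5}+\delta_n,\qquad\|\hat f_2-f_2\|_Z\lesssim\delta_n^{1-1/b}.$$

## 4. Lower bounds and minimax exponents

To see why the small divisors cannot be avoided, let $\beta$ be a small sine wave of frequency $\omega$. Replace $g$ by $g\circ(\mathrm{id}+\beta)$ and $\psi$ by $(\mathrm{id}+\beta)^{-1}\circ\psi$. In (2.1) the two changes cancel, apart from the differences $\beta(\cdot+t_j)-\beta$. These are smaller than $\beta$ by the factor $D_J(\omega)$. The largest amplitude that respects (A4) and escapes detection is therefore of order
$$\tau_n(\omega)=\min\{\omega^{-b},\ n^{-1/2}/D_J(\omega)\}.$$

**THEOREM 3.** *There are positive constants $c,\omega_0,n_0$ such that, for all $n\ge n_0$, all $\omega\ge\omega_0$ and all estimators,*
$$\sup_{\theta\in\Theta}P_\theta\big(\|\hat\phi-\phi\|\ge c\max\{n^{-2/5},\tau_n(\omega)\}\big)\ge c,$$
$$\sup_{\theta\in\Theta}P_\theta\big(\|\hat f_2-f_2\|_Z\ge c\max\{n^{-(b-1)/(2b+1)},\omega\tau_n(\omega)\}\big)\ge c.$$
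*The first inequality also holds for $f_1$ in place of $\phi$.*

For each component, define the *minimax exponent* $\gamma(\cdot)$ as the supremum of the numbers $\gamma$ for which some estimator has error $O_p(n^{-\gamma})$ uniformly over $\Theta$, in the norms above.

Let $0<\lambda<\lambda_J$. The function $D_J$ is positive and continuous on $[1,\infty)$. By (1.1), there is thus a sequence $\omega_k\to\infty$ with $D_J(\omega_k)\le\omega_k^{-\lambda}$. For $n_k=\lfloor\omega_k^{2b+2\lambda}\rfloor$, we get
$$\tau_{n_k}(\omega_k)=\omega_k^{-b}\asymp n_k^{-b/(2b+2\lambda)},\qquad \omega_k\tau_{n_k}(\omega_k)\asymp n_k^{-(b-1)/(2b+2\lambda)}.$$
We insert this in Theorem 3 and let $\lambda\uparrow\lambda_J$. Comparing with Theorem 2, and noting that $b/(2b+1)>2/5$, we obtain our main result.

**THEOREM 4.** *For every $J\ge4$ and $b\ge3$, the minimax exponents over $\Theta$ are*
$$\gamma(\phi)=\gamma(f_1)=\min\Big\{\frac25,\frac b{2b+2\lambda_J}\Big\},\qquad\gamma(f_2)=\frac{b-1}{2b+\max\{1,2\lambda_J\}}.$$

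The exponent describes the worst subsequence of sample sizes. We do not claim that the risk follows one power law along all $n$.

## 5. Dependence on the number of periods

It remains to evaluate $\lambda_J$, which is clearly nonincreasing in $J$. Let $\pi(J)$ be the number of primes up to $J$. Let $\mu$ be the irrationality exponent of $\log3/\log2$, that is, the supremum of the $v$ for which $|\log3/\log2-l/k|<k^{-v}$ has infinitely many rational solutions $l/k$.

We use the following result of Salikhov (2007), which was slightly sharpened by Wu and Wang (2014). For integers $h_0,h_1,h_2$ with $\max_i|h_i|$ sufficiently large,
$$|h_0+h_1\log2+h_2\log3|\ge(\max_i|h_i|)^{-33/8}.\tag{5.1}$$
This bound is too weak to give the rate $n^{-2/5}$ when $b=3$. For large $J$, however, the gaps $a_j$ include logarithms of rationals close to 1, and for these Padé approximation is much more effective.

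**THEOREM 5.** *(i) We have $\lambda_4=\mu-1$, and $1/(\pi(J)-1)\le\lambda_J\le33/8$ for all $J\ge4$.*

*(ii) As $J\to\infty$, $\lambda_J\to0$. Moreover, $\lambda_J<3/4$ for $J\ge10^{30}$, and $\lambda_J<1/2$ for $J\ge10^{60}$.*

For $J=4$ we can also give a lower bound at every large sample size. By Dirichlet's theorem, for each $Q\ge1$ there is an integer $1\le k\le Q$ with $D_4(2\pi k/\log2)\lesssim1/Q$. Necessarily $k\to\infty$ as $Q\to\infty$. The choice $Q=n^{1/(2b+2)}$ gives $\tau_n(2\pi k/\log 2)\gtrsim n^{-b/(2b+2)}$. Together with Theorems 2–5, this yields the following corollary.

**COROLLARY 1.** *The following statements hold over $\Theta$.*

*(i) If $J=4$ and $b=3$, then*
$$\gamma(\phi)=\gamma(f_1)=\frac3{4+2\mu}\in\Big[\frac4{19},\frac38\Big],\qquad\gamma(f_2)=\frac1{2+\mu}.$$
*The minimax errors for $\phi$ and $f_1$ are at least of order $n^{-3/8}$ for all large $n$.*

*(ii) The rate $n^{-2/5}$ for $\phi$ and $f_1$ is unattainable if $b<4\lambda_J$. It is attained and is minimax, without a logarithmic factor, if $b>4\lambda_J$. The latter holds for all $J\ge4$ when $b\ge17$, and for all $b\ge3$ when $J\ge10^{30}$.*

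*(iii) If $J\ge10^{60}$, then $\gamma(f_2)=(b-1)/(2b+1)$, which is $2/7$ for $b=3$.*

The numerical thresholds for $J$ have no practical meaning. They serve to show unconditionally that the regular regime exists. The Lang–Waldschmidt conjecture [Lang (1978)], combined with Lemma 4 below, would give $\lambda_J=1/(\pi(J)-1)$, and both thresholds would then become $J\ge5$.

Irrationality exponents of logarithms and their quotients are the subject of current work; see Chudnovsky (2026). We do not use that work. Since Theorem 4 is an identity, any sharper information on $\mu$ or $\lambda_J$ can be inserted directly. In particular, the four-period exponent in Corollary 1(i) equals $3/8$ if and only if $\mu=2$.

## APPENDIX

### A.1. Proof of Theorem 1(ii)

Let $U=[u_0,u_1]=\psi([0,1])$. It suffices to find $(\bar\alpha,\bar g,\bar\psi)$ that satisfies (A1), gives the same $p_j$, and has $\bar\psi-\psi$ nonconstant. Rescaling then restores (2.2). Note that a compactly supported perturbation of $g$ preserves (A1) if it is small enough in $C^2$.

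Suppose first that $u_1-u_0<2a_{J-1}$. Take a nonzero smooth $\beta_0$ with compact support in
$$(u_0,u_1)\cap(u_1-a_{J-1},u_0+a_{J-1}),$$
and put $\beta=\sum_j\beta_0(\cdot-t_j)$. Since $|t_j-t_k|\ge a_{J-1}$ for $j\ne k$, we have $\beta(u+t_j)=\beta_0(u)$ for $u\in U$. For small $\tau>0$, the choice
$$\bar\alpha=\alpha,\qquad\bar g=g\circ(\mathrm{id}+\tau\beta),\qquad\bar\psi=(\mathrm{id}+\tau\beta_0)^{-1}\circ\psi$$
has the required properties.

Now let $J\le3$. Define a $C^2$ function $\Gamma$ on $r(\mathbb R)$ by $\Gamma(r(u))=g(u+t_3)-g(u)$. Take a nonzero smooth $\beta_0$ with compact support in $(u_0,\min\{u_1,u_0+t_3-t_2\})$. Put $\bar g=g+\tau\beta_0$ on $(-\infty,u_0+t_3]$, and continue it by
$$\bar g(v+t_3)=\bar g(v)+\Gamma\big(\bar g(v+t_2)-\bar g(v)\big),\qquad u_0\le v\le u_1+1 .$$
This takes finitely many steps of length $t_3-t_2$. For $v$ near $u_0$ the formula returns $g$. Hence, for small $\tau$, the function $\bar g$ is well defined and of class $C^2$, and $\bar g-g\to0$ in $C^2$ as $\tau\to0$. Extend $\bar g-g$ to the line with fixed compact support, preserving this convergence.

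Let $\bar r=\bar g(\cdot+t_2)-\bar g$ and $\bar\psi=\bar r^{-1}\circ r\circ\psi$. Since $\bar r(u_0)=r(u_0)$, the function $\bar\psi$ takes values in $[u_0,u_1+1]$ for small $\tau$. By construction,
$$\bar g(\bar\psi+t_j)-\bar g(\bar\psi)=g(\psi+t_j)-g(\psi),\qquad j=2,3 .$$
So $\bar\alpha=\alpha+g(\psi)-\bar g(\bar\psi)$ reproduces the $p_j$. The map $\bar r^{-1}\circ r$ fixes $u_0$. It is not the identity on $U$, because $\bar r=r-\tau\beta_0$ on the support of $\beta_0$. Thus $\bar\psi-\psi$ is nonconstant. ∎

### A.2. Proof of Proposition 1

Write $\eta=\eta(\Omega)$ and $U=[u_0,u_1]=\psi^*([0,1])$. For a function $h$ on an interval $V$, define
$$[h]=\sup_{|\omega|\le\Omega}\ \sup_{V'\subset V}\Big|\int_{V'}h(u)e^{-\mathrm i\omega u}\,du\Big|,$$
where $V'$ ranges over subintervals. We write $h_1\approx h_2$ on $V$ if $[h_1-h_2]\lesssim\eta$. We call a function *regular* if its supremum norm and Lipschitz constant are $\lesssim1$. On intervals of bounded length, the following rules hold.

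(R1) The relation $\approx$ is preserved by sums of boundedly many terms, by translation and by restriction.

(R2) It is preserved by multiplication with a regular function.

(R3) Let $h_1,h_2$ be regular, and let $|G'|+|G''|\lesssim1$ on an interval containing their ranges. Then $h_1\approx h_2$ implies $G(h_1)\approx G(h_2)$. The converse holds if also $|G'|\gtrsim1$ there.

Rule (R1) is immediate, and (R2) follows by integration by parts. For (R3), write $G(h_1)-G(h_2)=w\,(h_1-h_2)$ with
$$w=\int_0^1G'(h_2+s(h_1-h_2))\,ds,$$
and apply (R2) to $w$ or $1/w$. There is no quadratic remainder in (R3). This matters, because a remainder would be amplified by the small divisors.

**LEMMA 2.** *Let $h\approx0$ on $U$ and $\|h\|_{C^b(U)}\lesssim1$. Then $\|h\|_U\lesssim\Omega^{1/2}\eta+\Omega^{-b}\le\delta$.*

PROOF. The length of $U$ lies between $3a$ and $2R$. By higher-order reflection and a cut-off, $h$ has an extension $\bar h$ of period $2R+2$ whose $L_2$ norm is $\lesssim\|h\|_U$ and whose Sobolev norm of order $b$ is $\lesssim1$. Let $S$ be its Fourier sum over the frequencies in $[-\Omega,\Omega]$. There are $O(\Omega)$ coefficients, so their absolute sum is $\lesssim\Omega^{1/2}\|h\|_U$. Hence
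$$\|h\|_U^2=\int_UhS+\int_Uh(\bar h-S)\lesssim(\Omega^{1/2}\eta+\Omega^{-b})\|h\|_U.\qquad∎$$

**LEMMA 3.** *Let $\|H\|_{C^b(U)}\lesssim1$, and let (2.5) hold with $\approx$ in place of equality. Then $\|H-c_H\|_U\lesssim\delta$ for a constant $c_H$ with $|c_H|\lesssim1$.*

PROOF. Take a smooth function $\zeta$ of fixed shape, supported in $(u_0,u_0+2a)$, with $\sum_{l\in\mathbb Z}\zeta(u+la)=1$. Put
$$P(u)=\sum_l\zeta(u+la)H(u+la).$$
Then $P$ is $a$-periodic and $\|P\|_{C^b}\lesssim1$. On $U$,
$$H(u)-P(u)=\sum_l\zeta(u+la)\{H(u)-H(u+la)\}.$$
Boundedly many terms are nonzero. The $l$th term is supported in $U\cap(U-la)$, where $H(\cdot+la)\approx H$ by telescoping. Thus $H\approx P$ on $U$, and Lemma 2 gives $\|H-P\|_U\lesssim\delta$.

It also follows that $P(\cdot+a_j)\approx P$ on the full period $[u_0,u_0+a]$, for $m\le j<J$. Let $P_k$ be the Fourier coefficient of $P$ at the frequency $\omega_k=2\pi k/a$. For $0<|\omega_k|\le\Omega$, we get $|P_k|\,|e^{\mathrm i\omega_ka_j}-1|\lesssim\eta$. By (2.3),
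$$|P_k|\lesssim\eta/D_J(\omega_k).$$

We sum these bounds by the usual spacing argument for small divisors. Let $k_0=\lfloor a\Omega/2\pi\rfloor$, and let $D_{(l)}$ be the $l$th smallest of $D_J(\omega_1),\ldots,D_J(\omega_{k_0})$. Consider the indices of the $l$ smallest values together with the index 0. Two of them differ by an integer $1\le k\le k_0/l$. Since $D_J$ is even and subadditive, and $\lambda>\lambda_J$,
$$2D_{(l)}\ge D_J(\omega_k)\gtrsim k^{-\lambda}\ge(l/k_0)^\lambda .$$
As $\lambda>1/2$, we obtain $\sum_lD_{(l)}^{-2}\lesssim\Omega^{2\lambda}$. Smoothness gives $\sum_{|\omega_k|>\Omega}|P_k|^2\lesssim\Omega^{-2b}$. Therefore $\|P-P_0\|_U\lesssim\delta$, and we take $c_H=P_0$. ∎

We now prove the proposition. Only the restriction of $g$ to $W$ enters its statement. We may therefore redefine $g$ outside $W$ so that $-g''\gtrsim1$ on $\mathbb R$ and the derivatives of orders $2,\ldots,b$ are bounded. To do so, extend $\log(-g'')$ with compact support and integrate twice. Then $r$ and $\rho$ are $C^b$ diffeomorphisms of $\mathbb R$ with $|r'|,|\rho'|\gtrsim1$. Define $B$ by (2.7), and $E_j$ and $A$ by (2.4). Their $C^b(U)$ norms are $\lesssim1$.

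Let $x(u)$ be the inverse of $\psi^*$. Put
$$\kappa(u)=\psi(x(u)),\qquad\Delta(u)=(\alpha-\alpha^*)(x(u)),\qquad e_j(u)=\log(p_j/p_j^*)(x(u)).$$
These functions and $x'$ are regular by (A3) and (A4). A change of variable, (R2) and (R3) show that $e_j\approx0$. By (2.1),
$$\Delta(u)+g(\kappa(u)+t_j)-g^*(u+t_j)=e_j(u).\tag{A.1}$$
Subtracting the case $j=m$ from the case $j=2m$ gives
$$r(\kappa(u)+t_m)-r(u+B(u)+t_m)=e_{2m}(u)-e_m(u).$$
By (R3) and (A.1), it follows that
$$\kappa(u)-u\approx B(u),\qquad E_j\approx-\Delta\approx A\quad(j\le J).\tag{A.2}$$
The same identities give the pointwise bound
$$|\kappa(u)-u-B(u)|+|\Delta(u)+A(u)|\lesssim|e_m(u)|+|e_{2m}(u)|.\tag{A.3}$$

The proof of Lemma 1 uses only sums, translations, restrictions, substitution in $g$, and cancellation of $r$ and $\rho$. All the functions substituted are regular. By (R1) and (R3), each line of that proof remains valid with $\approx$ in place of equality, starting from $E_j\approx A$. Lemma 3 therefore gives
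$$\|B-c_B\|_U+\|A-c_A\|_U\lesssim\delta .$$

Next we bound the two constants. By (2.2) and (A.2),
$$0=\int_U(\kappa(u)-u)x'(u)\,du=\int_UB(u)x'(u)\,du+O(\eta)=c_B+O(\delta).$$
Also, $\log(f_1/f_1^*)(x(u))=\Delta(u)+\kappa(u)-u\approx B(u)-A(u)$. By (2.2), (R2) and (R3),
$$1=\int_Uf_1^*(x(u))\,e^{B(u)-A(u)}x'(u)\,du+O(\eta)=e^{c_B-c_A}+O(\delta).$$
Since $c_A$ and $c_B$ are bounded, we conclude that $\|A\|_U+\|B\|_U\lesssim\delta$. Together with (A.3), this proves the first inequality.

Lemma 2, applied to $E_j-A$, gives $\|E_j\|_U\lesssim\delta$. Moreover, $|(g-g^*)(u+t_j)-E_j(u)|\lesssim|B(u)|$. Hence $\|g-g^*\|_{U+t_j}\lesssim\delta$. By Sobolev interpolation and (A4), both $g-g^*$ and its derivative have $L_2$ norm $\lesssim\delta^{1-1/b}$ on $U+t_j$. The second inequality follows from $f_2(e^u)=e^{g(u)-u}g'(u)$. ∎

### A.3. Proof of Theorem 2

Let $\theta^*$ be the true triple and $\eta_n=(n^{-1}\log n)^{1/2}$. We first show that two events have probability tending to one, uniformly over $\Theta$.

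The first event is $\theta^*\in\mathcal C_n$. The $p_j^*$ are bounded in $C^2$, so the bias of $\hat p_j$ is $O(n^{-2/5})$. Write $\hat p_j-E\hat p_j=n^{-1}\sum_i\xi_i$ with independent centred $\xi_i$. The projection kernel is $O(n^{1/5})$ and vanishes unless its arguments lie in the same subinterval. Thus $\|\xi_i\|^2\lesssim n^{1/5}$ and $E\langle\xi_1,\xi_2\rangle^2\lesssim n^{1/5}$. It follows that $\|\hat p_j-E\hat p_j\|^2$ has mean $O(n^{-4/5})$ and variance $O(n^{-9/5})$. Chebyshev's inequality gives the claim for large $C_0$.

For the second event, let $\nu_j$ be the signed measure $n^{-1}\sum_i1(K_i\le j)\delta_{X_i}-p_j^*(x)\,dx$, where $\delta_{X_i}$ is a point mass. The event is
$$\max_j\sup_{|\omega|\le n}\sup_x\Big|\int_{[0,x]}e^{-\mathrm i\omega\psi^*}d\nu_j\Big|\lesssim\eta_n.\tag{A.4}$$
Hoeffding's inequality gives this bound on a grid of mesh $1/n$ in $(\omega,x)$, which has $O(n^3)$ points. The integral is $2R$-Lipschitz in $\omega$. Its oscillation over a grid cell $I$ in $x$ is at most $|\nu_J(I)|+O(1/n)$, which is controlled by the grid bound at $\omega=0$. This proves (A.4).

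We work on these two events. For $\theta\in\mathcal C_n$, we have $\|p_j^\theta-p_j^*\|\lesssim n^{-2/5}$, and so $\eta(\Omega)\lesssim n^{-2/5}$ for every $\Omega$. Proposition 1 with $\Omega=n^{2/\{5(b+\lambda)\}}$ yields
$$\|\psi-\psi^*\|\lesssim n^{-2b/\{5(b+\lambda)\}}.$$
Interpolation with the $C^2$ bound gives $\hat d\lesssim n^{-b/\{5(b+\lambda)\}}$. Since $b/5>1/2$, for large $n$ we have
$$\hat\Omega\ge\Omega_n:=\eta_n^{-1/(b+\lambda)}.$$

For $|\omega|\le\hat\Omega$, the functions $e^{\pm\mathrm i\omega(\tilde\psi-\psi^*)}$ have modulus one and total variation at most $\hat\Omega\hat d\le1$. By integration by parts, exchanging $\tilde\psi$ and $\psi^*$ in the phase changes the supremum over $x$ of an integral over $[0,x]$ by a factor of at most 2. Thus (A.4) gives $T(\theta^*)\lesssim\eta_n$, and hence $T(\hat\theta)\lesssim\eta_n$. The triangle inequality and a second exchange of phases give $\eta(\Omega_n)\lesssim\eta_n$ for the pair $(\hat\theta,\theta^*)$. Proposition 1 with $\Omega=\Omega_n$ completes the proof. ∎

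### A.4. Proof of Theorem 3

We perturb the triple (3.1). It suffices to specify $g$ on $W$, since a function satisfying (A4) has an increasing and strictly concave $C^1$ extension to $\mathbb R$. The density of $(X,K)$ under (3.1) is bounded away from zero. A perturbation that changes every $p_j$ by at most $\epsilon$ in supremum norm therefore has Kullback–Leibler divergence $O(n\epsilon^2)$ from (3.1) for the whole sample.

Let $\tau=c_1\tau_n(\omega)$ with a small constant $c_1$, and let $\beta(u)=\tau\sin\omega u$. Then $\|\beta\|_{C^b}\lesssim c_1$. Define
$$\bar\psi=(\mathrm{id}+\beta)^{-1}\circ\psi^\circ,\qquad\bar f_1=e^{\bar\psi-\psi^\circ-k_1},\qquad\bar g=g^\circ\circ(\mathrm{id}+\beta)+k_1+k_2 .$$
Here $k_1=O(\tau)$ makes $\int\bar f_1=1$, and $k_2$ makes $\int\bar p_J=1$. Since $\beta$ is odd, $\bar\psi$ is antisymmetric about $1/2$, so (2.2) holds. From $\bar\psi+\beta(\bar\psi)=\psi^\circ$, we get
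$$\log(\bar p_j/p_j^\circ)=k_2+g^\circ\big(\psi^\circ+t_j+\beta(\bar\psi+t_j)-\beta(\bar\psi)\big)-g^\circ(\psi^\circ+t_j).$$
The right-hand side is $k_2+O(\tau D_J(\omega))$, and normalization forces $k_2=O(\tau D_J(\omega))$. For small $c_1$, the new triple thus belongs to $\Theta$, and the divergence is $O(c_1^2)$.

We next check the separation. The range of $\bar\psi$ contains $[-1,1]$, and $2\le\bar\psi'\le4$. For $\omega\ge\omega_0$, the $L_2$ distance of $\bar\psi-\psi^\circ=-\beta(\bar\psi)$ from the constants is therefore $\gtrsim\tau$. This separates both $\phi$ and $f_1$ by order $\tau$. Differentiating $e^{\bar g}$ gives
$$\bar f_2(e^u)-f_2^\circ(e^u)=f_2^\circ(e^u)\beta'(u)+O(\tau),\qquad|u|\le1 .$$
For large $\omega_0$, this separates $f_2$ by order $\omega\tau$ on $[e^{-1},e]$, which lies in $Z$ for both triples. The two-point bound [Tsybakov (2009), Theorem 2.2] gives the terms involving $\tau_n(\omega)$.

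For the remaining terms, take a nonzero smooth $\chi$ supported in $(0,1)$ with $\int\chi=0$. For an integer $L$ and $\xi\in\{0,1\}^L$, let
$$\chi_\xi(v)=\sum_{l=1}^L\xi_l\chi(Lv-l+1).$$
We form three families. In the first two, we add $c_1L^{-2}\chi_\xi$ to $\psi^\circ$ or to $f_1^\circ$, with $L=\lceil n^{1/5}\rceil$. In the third, we add $c_1L^{-b}\chi_\xi$ to $g^\circ$, with $L=\lceil n^{1/(2b+1)}\rceil$. In each case we restore total mass one by adding a constant to $g$.

For small $c_1$, all these triples lie in $\Theta$ and have divergence $O(c_1^2L)$ from (3.1). The Varshamov–Gilbert lemma provides at least $2^{L/8}$ vectors at mutual Hamming distance at least $L/8$. The corresponding components are separated by order $L^{-2}$ in the first two families, and by order $L^{-(b-1)}$ in the third. Fano's method [Tsybakov (2009), Theorem 2.5] finishes the proof. ∎

### A.5. Proof of Theorem 5

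Write $\langle v\rangle$ for the distance from $v$ to the nearest integer. Put $\xi=\log3/\log2$ and $v=\omega\log2/(2\pi)$. Then $D_4(\omega)\asymp\langle v\rangle+\langle v\xi\rangle$. If $k$ is the integer nearest to $v$, then $\langle k\xi\rangle\lesssim D_4(\omega)$, and the two sides are comparable when $v=k$. Hence $\lambda_4=\mu-1$, and (5.1) gives $\lambda_J\le\lambda_4\le33/8$.

Now apply Dirichlet's simultaneous approximation theorem to the numbers $\log p/\log2$, for the odd primes $p\le J$. It gives infinitely many $k$ with $D_J(2\pi k/\log2)\lesssim k^{-1/(\pi(J)-1)}$. This proves (i).

For (ii) we need two lemmas. The first is a form of Khintchine's transference principle. The second uses the classical method of simultaneous Padé approximation to logarithms; compare Rhin and Toffin (1986). We claim no novelty for either method, and give the proofs to obtain explicit exponents. For $h\in\mathbb Z^N$, let $|h|=\max_i|h_i|$. Constants below may also depend on $N$, $q$ and the $\vartheta_i$.

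**LEMMA 4.** *Let $N\ge2$, and let $\vartheta_1,\ldots,\vartheta_N$ be integer combinations of $t_1,\ldots,t_J$. Suppose that $|\sum_ih_i\vartheta_i|\gtrsim|h|^{-w}$ for some $w>0$ and all nonzero $h\in\mathbb Z^N$. Then $\lambda_J\le(w+2-N)/(N-1)$.*

PROOF. For $\omega\ge1$, write $\omega\vartheta_i/(2\pi)=k_i+\epsilon_i$ with $k_i$ the nearest integer. Then $|k_i|\lesssim\omega$ and $|\epsilon_i|\lesssim D_J(\omega)$. On $\{0,\ldots,L\}^N$, the form $\sum h_ik_i$ takes $O(L\omega)$ values. By the pigeonhole principle, it vanishes at a nonzero integer vector $h$ with $|h|\lesssim\omega^{1/(N-1)}$. For this $h$,
$$\omega|h|^{-w}\lesssim\Big|\sum_ih_i\epsilon_i\Big|\lesssim|h|D_J(\omega).$$
Hence $D_J(\omega)\gtrsim\omega^{1-(w+1)/(N-1)}$. ∎

**LEMMA 5.** *Let $N\ge2$ and $q>3^NN!$ be integers, and let $\vartheta_i=\log\{(q+i)/(q+i-1)\}$. Then $|\sum_{i=1}^Nh_i\vartheta_i|\gtrsim|h|^{-w}$ for all nonzero $h\in\mathbb Z^N$, where*
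$$w=\frac{\log\Lambda_2}{\log\Lambda_1},\qquad\Lambda_1=\frac q{3^NN!},\qquad\Lambda_2=3^{2N+1}q^N.$$

PROOF. Let $V(t)=\prod_{i=0}^N(t-i)$ and $k\ge1$. For a real polynomial $S$ of degree at most $N$, put $L_S=(SV^k)^{(k)}/k!$. This polynomial has degree at most $N(k+1)$. Integration by parts shows that $L_S$ is orthogonal to the polynomials of degree less than $k$ on each $[i-1,i]$, $1\le i\le N$. It also shows that
$$Q_{S,i}:=\int_{i-1}^i\frac{L_S(t)}{q+t}\,dt=\int_{i-1}^i\frac{S(t)V(t)^k}{(q+t)^{k+1}}\,dt .$$

We claim that the linear map $S\mapsto(L_S(-q),Q_{S,1},\ldots,Q_{S,N})$ is injective. Suppose that all these values vanish. Then $L_S(t)/(q+t)$ is a polynomial of degree less than $N(k+1)$. On each $[i-1,i]$ it is orthogonal to 1 and to $(q+t)t^l$ for $l<k$, hence to all polynomials of degree at most $k$. It therefore has at least $k+1$ zeros inside each of the $N$ intervals, and so it vanishes. Thus $SV^k$ has degree less than $k$, which forces $S=0$.

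Let $d$ be the least common multiple of $1,\ldots,N(k+1)$. By Hanson (1972), $d\le3^{N(k+1)}$. For $S\in\{1,t,\ldots,t^N\}$, the polynomial $L_S$ has integer coefficients. Hence
$$I_{S,i}=d\{Q_{S,i}-L_S(-q)\vartheta_i\}=d\int_{i-1}^i\frac{L_S(t)-L_S(-q)}{q+t}\,dt$$
is an integer. Since $|V|\le N!$ on $[0,N]$, we have $d|Q_{S,i}|\lesssim\Lambda_1^{-k}$. Cauchy's estimate on the circle $|t+q|=q$, where $|V|\le(3q)^{N+1}$, gives $d|L_S(-q)|\lesssim\Lambda_2^k$.

By injectivity, the $(N+1)\times N$ matrix $(I_{S,i})$ has rank $N$. For $h\ne0$, one of the integers $\sum_ih_iI_{S,i}$ is therefore nonzero. It follows that
$$1\le C|h|\Lambda_1^{-k}+C\Lambda_2^k\Big|\sum_ih_i\vartheta_i\Big|,$$
with $C$ independent of $h$ and $k$. Taking the least $k\ge1$ for which the first term is at most $1/2$ proves the lemma. ∎

The two lemmas can be combined whenever $J\ge q+N$. For fixed $N$, we have $w\to N$ as $q\to\infty$. Hence $\lim_J\lambda_J\le2/(N-1)$ for every $N$, and so $\lambda_J\to0$. The choice $N=6$, $q=10^{29}$ gives $w<7.75$ and $\lambda_J<3/4$. The choice $N=9$, $q=10^{59}$ gives $w<11$ and $\lambda_J<1/2$. ∎
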